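\documentclass[11pt]{article}
\usepackage{fullpage,times,natbib,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\any}{\mathrm{any}}

\title{The Minimax Burn-in of All Finite-Precision Batch Methods\\ on Linearly Separable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many full-batch steps are needed to fit $n$ linearly separable points with margin $\gamma$ in high dimension. A step may average $B$ arbitrary nonnegative functions over the data, each to relative precision $1/B$. This covers finite-precision training with any loss, architecture, stepsize rule, order of derivatives, or randomization. Let $N=\ln n/\ln B$. When $B$ is at least a fixed polynomial in the dimension and $n$ is at least a fixed polynomial in $B$, the minimax number of steps is
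\[
\Theta\big(\min\{(N/\gamma^2)^{1/3},\,1/\gamma^2\}\big)
\qquad\text{or}\qquad
\Theta\big(\min\{N,\,(N/\gamma^2)^{1/3},\,1/\gamma^2\}\big),
\]
according as the predictor must be linear or may be arbitrary. Both rates are tight up to numerical constants.

Hence the $1/\gamma^2$ burn-in of gradient descent with large adaptive stepsizes is optimal among \emph{all} batch methods exactly when $N=\Omega(1/\gamma^4)$. At $\ln n=1/\gamma^2$, where methods confined to the span of the gradients need $\Omega(1/\gamma^2)$ steps, $O(\gamma^{-4/3})$ steps suffice. At polynomial sample sizes, a linear separator requires $\Theta(\gamma^{-2/3})$ steps by methods of any order, whereas a nonlinear one requires $O(1)$.
\end{abstract}

\section{Introduction}

Full-batch training reads the data only through averages. The basic example is \emph{gradient descent} (GD) on the exponential risk, with the stepsize normalized by the current risk:
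\begin{equation}\label{eq:gd}\tag{GD}
w_{t+1}=w_t-\frac{\eta}{\Loss(w_t)}\nabla\Loss(w_t),\qquad
\Loss(w):=\frac1n\sum_{i=1}^n\exp(-y_i\ip{x_i}{w}).
\end{equation}
We consider data satisfying the usual margin condition.

\begin{assumption}[Linear separability]\label{as:data}
Every example has $x_i\in\R^d$, $\|x_i\|\le1$ and $y_i\in\{\pm1\}$. Some unit vector $w^*$ satisfies $y_i\ip{x_i}{w^*}\ge\gamma$ for all $i$.
\end{assumption}

\citet{zhang} proved that \eqref{eq:gd} with a large $\eta$ reaches any target risk after a burn-in of $1/\gamma^2$ steps, whatever the value of $n$. They also proved lower bounds of $\Omega(\min\{\ln n,1/\gamma^2\})$ and $\Omega(\min\{n,\gamma^{-2/3}\})$ for finding a separator, and asked for the correct trade-off between $n$ and $\gamma$.

Their lower bounds concern linear predictors that stay in the span of past gradients, with one gradient per step. These bounds do not apply to Newton's method, to randomized methods, or to neural networks, including the two-layer networks for which they prove a similar burn-in. It is therefore unclear whether the burn-in comes from the data or from the restrictions on the method. We remove all of these restrictions, keep only finite precision, and find the minimax burn-in as a function of both $n$ and $\gamma$.

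\subsection{Our results}

Since \eqref{eq:gd} divides by a risk that can be tiny, the appropriate notion of precision is relative, as in floating-point arithmetic.

\begin{definition}[Batch methods]\label{def:batch}
In each step, a \emph{batch method with budget $B$} submits at most $B$ Borel functions $\omega:\R^d\times\{\pm1\}\to[0,\infty)$, called queries. They may depend on its random bits and on the answers from earlier steps. The answer to $\omega$ is the average of $\omega(x_i,y_i)$ over the dataset, multiplied by a number in $[1-1/B,\,1+1/B]$. These rounding errors may depend on the dataset and on all queries submitted so far. The method finally outputs a predictor $F:\R^d\to\R$, which \emph{separates} the data if $y_iF(x_i)>0$ for all $i$.
\end{definition}

A signed average is the difference of two nonnegative ones. So one step can evaluate the full gradient of any model with $B/2$ parameters, a Hessian in dimension $\sqrt{B/2}$, or gradients at many points. Computation between steps is unrestricted.

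Let $S_\any$ be the least number of steps in which some batch method separates every dataset of at most $n$ points satisfying Assumption~\ref{as:data}, with probability at least $2/3$ under every choice of rounding errors. Let $S_\lin$ be the same quantity when the output must be of the form $F(x)=\ip{w}{x}$.

\begin{assumption}[Parameter range]\label{as:par}
For a sufficiently large numerical integer $C\ge1000$, the budget $B$ is an integer and
\[
0<\gamma\le1/2,\qquad d\ge C\ln(n)/\gamma^2,\qquad d^{\,C}\le B\le n^{1/C}.
\]
\end{assumption}

The dimension $\ln(n)/\gamma^2$ is the one to which a random projection reduces any dataset. The upper bound on $B$ prevents a single step from reading the whole dataset.

\begin{theorem}[Minimax step complexity]\label{thm:main}
Under Assumption~\ref{as:par}, let $N:=\ln n/\ln B$ and
\[
T_\lin:=\min\big\{(N/\gamma^2)^{1/3},\,1/\gamma^2\big\},\qquad T_\any:=\min\{N,\,T_\lin\}.
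\]
Then $S_\lin=\Theta(T_\lin)$ and $S_\any=\Theta(T_\any)$, where $\Theta$ hides only numerical constants.
\end{theorem}

The upper bounds are Theorems~\ref{thm:lin} and~\ref{thm:any}, and the lower bounds are Theorem~\ref{thm:lower}. There are three regimes.

\paragraph{GD is optimal among all batch methods when $N\ge1/\gamma^4$.}
Both complexities are $\Theta(1/\gamma^2)$. No architecture, higher derivative, or randomization improves on \eqref{eq:gd} by more than a constant factor.

\paragraph{A faster rate holds when $1/\gamma\le N\le1/\gamma^4$.}
Both complexities are $\Theta((N/\gamma^2)^{1/3})$. At $\ln n=1/\gamma^2$ this is $O(\gamma^{-4/3})$, polynomially below the $\Omega(1/\gamma^2)$ bound for span methods.

\paragraph{Nonlinear predictors help when $N\ll1/\gamma$.}
If $n$ is polynomial in $B$, then $S_\any=\Theta(1)$ and $S_\lin=\Theta(\gamma^{-2/3})$. Here the whole dependence on the margin is the cost of insisting on a linear output.

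\subsection{Related works}

\paragraph{Large and adaptive stepsizes.}
Risk-normalized stepsizes were analyzed for small $\eta$ by \citet{jt} and for all $\eta$ by \citet{zhang}. Later papers treat multiclass problems \citep{musat} and large constant stepsizes in low dimension \citep{crawshaw}. With momentum, a separator is found in $O(\sqrt{\ln n}/\gamma)$ steps \citep{jst,wang}.

\paragraph{Matrix-vector queries.}
If each step is one exact product with the data matrix and its transpose, the deterministic complexity is $\gamma^{-2/3}$ up to factors polylogarithmic in $n$, $d$ and $1/\gamma$ \citep{ks,kos}. \citet{wf} prove lower bounds for randomized algorithms in that model. \citet{kos2} attain the same exponent in parallel depth, improving on \citet{ls}. The hidden factors matter for our question, because the burn-in of GD is optimal only when $\ln n$ is polynomial in $1/\gamma$. Moreover, $d$ such products reveal the entire dataset, so those lower bounds cannot cover methods that make $d$ queries per step.

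\paragraph{Statistical queries.}
Definition~\ref{def:batch} strengthens the statistical query oracle of \citet{kearns} by replacing additive error with relative error. \citet{df} showed that one round of statistical queries cannot learn large-margin halfspaces efficiently, and raised the question of several rounds. Our task is to fit every training point. Our oracle is strong enough to extract individual examples, as precise gradients are known to do \citep{abbe}, and the lower bounds hold despite this.

\paragraph{Origins of the techniques.}
The upper bounds combine known devices. The linear one uses Gaussian smoothing \citep{dbw}, the reuse of perturbed gradients by importance weighting \citep{bubeck,resque}, and ball acceleration \citep{ball}. Our contribution there is to match the smoothing to the risk and to give an analysis that loses no logarithm. The nonlinear one is the sample-and-reweight scheme of \citet{clarkson} and \citet{freund}, whose few-round versions are known in distributed computing \citep{balcan,akz}.

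The lower bound is the main new ingredient. It builds on the geometric multiplicities and the telescoping chain of \citet{zhang}, the random hidden directions of \citet{nemirovski}, and the idea of pointer chasing \citep{nw}. Those constructions do not hide data from arbitrary queries with relative precision. We achieve this by nesting two kinds of Gaussian clouds.

\section{Upper Bounds}

\subsection{Linear and nonlinear predictors}

\begin{theorem}[Linear predictors]\label{thm:lin}
Under Assumptions~\ref{as:data} and~\ref{as:par}, let $n^{-2}\le\eps\le1/B$ and $N_\eps:=\ln(1/\eps)/\ln B$. There is a batch method that takes at most
\[
\min\big\{(256N_\eps/\gamma^2)^{1/3},\,16/\gamma^2\big\}+2
\]
steps and, with probability at least $0.9$, outputs $w$ with $\Loss(w)\le2\eps$. It queries only values and gradients of $\Loss$.
\end{theorem}

For $\eps=n^{-2}$ the risk is below $1/n$, so the output separates the data. Hence $S_\lin=O(T_\lin)$. The proof is in Section~\ref{sec:prooflin}.

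\begin{theorem}[Arbitrary predictors]\label{thm:any}
Under Assumptions~\ref{as:data} and~\ref{as:par}, there is a batch method that separates the data in $\lceil9N\rceil$ steps with probability at least $0.9$.
\end{theorem}

The proof is deferred to Appendix~\ref{app:any}. The two theorems together give $S_\any=O(T_\any)$.

\subsection{Comparisons with prior results}

\begin{table}[h]
\centering\small
\caption{Step complexities for separating the data.}\label{tab}
\begin{tabular}{llll}
\toprule
result & access per step & output & steps\\
\midrule
large adaptive GD \citep{zhang} & one gradient & linear & $O(1/\gamma^2)$\\
momentum \citep{wang} & one gradient & linear & $O(\sqrt{\ln n}/\gamma)$\\
span methods \citep{zhang} & one exact gradient & linear & $\Omega(\min\{\ln n,1/\gamma^2\})$\\
span methods \citep{zhang} & one exact gradient & linear & $\Omega(\min\{n,\gamma^{-2/3}\})$\\
\citet{kos} & one exact product & linear & $\gamma^{-2/3}\,\mathrm{polylog}(nd/\gamma)$\\
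\midrule
\textbf{Theorem~\ref{thm:main}} & any $B$ averages & linear & $\Theta(T_\lin)$\\
\textbf{Theorem~\ref{thm:main}} & any $B$ averages & any & $\Theta(T_\any)$\\
\bottomrule
\end{tabular}
\end{table}

The models in Table~\ref{tab} are not nested. The method of Theorem~\ref{thm:lin} evaluates many gradients per step, at random points outside the span, so it does not contradict the lower bounds of \citet{zhang}. Conversely, our lower bounds do not cover methods that rely on infinite precision. Thus we settle the trade-off between $n$ and $\gamma$ for Definition~\ref{def:batch}, and we make no claim about the exact rate of the one-gradient span class.

\subsection{Proof of Theorem~\ref{thm:lin}}\label{sec:prooflin}

Set
\[
\beta:=\frac{8\ln(1/\eps)}{\gamma},\qquad \sigma^2:=\frac{\gamma}{2\beta},\qquad r:=\frac{\sigma\sqrt{\ln B}}{4}=\frac{\gamma}{16\sqrt{N_\eps}}\le1,
\]
and define
\[
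\phi(w):=\frac1\beta\ln\Loss(\beta w),\qquad f(w):=\E\,\phi(w+\sigma\zeta),\quad \zeta\sim\mathcal N(0,I_d).
\]
Both functions are convex and $1$-Lipschitz. We seek $w$ with $\phi(w)\le-\gamma/8$, which is the same as $\Loss(\beta w)\le\eps$.

Convexity gives $f\ge\phi$. Concavity of the logarithm and the Gaussian moment generating function give $f\le\phi+\beta\sigma^2/2=\phi+\gamma/4$. The smoothing bias is therefore free of the dimension. As $\phi(0)=0$ and $\phi(w^*)\le-\gamma$,
\begin{equation}\label{eq:f}
f\ge\phi,\qquad f(0)\le\gamma/4,\qquad f(w^*)\le-3\gamma/4.
\end{equation}

One batch step suffices to minimize $f$ over a tube of radius $r$, in the following sense. The proof is in Appendix~\ref{app:step}.

\begin{lemma}[One step]\label{lem:step}
Let $\K$ be the closed $r$-neighborhood of a segment of length at most $3$, and suppose $\K$ lies in the ball of radius $3$ about the origin. One batch step produces $w^+\in\K$ and $g\in\R^d$ such that, with probability at least $1-1/(10d)$, we have $\|g\|\le2$ and
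\begin{equation}\label{eq:key}
f(w^+)-f(q')\le\ip{g}{q-q'}+\frac{\gamma}{8d}\qquad\text{for all }q\in\K\text{ and }\|q'\|\le3.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Let $T:=\lfloor\min\{r^{-2/3},16/\gamma^2\}\rfloor+1$, which is at most $d$. Start from $w_0=v_0=0$. For $t=0,\dots,T-1$, apply Lemma~\ref{lem:step} to the segment $[w_t,v_t]$, call its outputs $w_{t+1}$ and $g_t$, and set
\[
v_{t+1}:=\Pi\Big(v_t-\frac{\gamma}{2}\,\frac{g_t}{\|g_t\|^2}\Big).
\]
Here $\Pi$ projects onto the unit ball, and $v_{t+1}:=v_t$ if $g_t=0$. By induction $\|w_t\|\le1+tr\le2$ for $t<T$, so the lemma applies. With probability at least $0.9$ its conclusion holds in all $T$ steps. We work on this event.

Suppose that $\phi(w_t)>-\gamma/8$ for all $t=1,\dots,T$. Take $q=v_t$ and $q'=w^*$ in \eqref{eq:key}. By \eqref{eq:f},
\[
\ip{g_t}{v_t-w^*}\ge-\frac\gamma8+\frac{3\gamma}4-\frac{\gamma}{8d}\ge\frac\gamma2 .
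\]
Thus $g_t\ne0$ and $\|v_{t+1}-w^*\|^2\le\|v_t-w^*\|^2-\gamma^2/(4\|g_t\|^2)$. Summing over $t$ gives
\begin{equation}\label{eq:s1}
\sum_{t<T}\|g_t\|^{-2}\le4/\gamma^2.
\end{equation}
Next take $q'=w_t$ and $q=w_t-rg_t/\|g_t\|$ in \eqref{eq:key}. This gives $r\|g_t\|\le f(w_t)-f(w_{t+1})+\gamma/(8d)$, so
\begin{equation}\label{eq:s2}
r\sum_{t<T}\|g_t\|\le f(0)-f(w_T)+\gamma/8\le\gamma/2.
\end{equation}
H\"older's inequality, \eqref{eq:s1} and \eqref{eq:s2} yield
\[
T^3\le\Big(\sum_{t<T}\|g_t\|\Big)^2\sum_{t<T}\|g_t\|^{-2}\le r^{-2}.
\]
Also, \eqref{eq:s1} and $\|g_t\|\le2$ yield $T\le16/\gamma^2$. These two bounds contradict the choice of $T$.

So $\Loss(\beta w_t)\le\eps$ for some $t$. In one more step we query all $T$ risks and return the $\beta w_t$ with the smallest answer. Its risk is at most $2\eps$. Finally, $r^{-2}=256N_\eps/\gamma^2$.
\end{proof}

\section{Minimax Lower Bounds for All Batch Methods}

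\begin{theorem}[Lower bounds]\label{thm:lower}
Under Assumption~\ref{as:par}, $S_\any\ge T_\any/2000$ and $S_\lin\ge T_\lin/4000$.
\end{theorem}

The hard dataset has a sequence of levels, and we show that a step uncovers at most one of them. The levels are grouped into blocks. Within a block, each level is a Gaussian cloud large enough to hide the later ones in its rounding error. The sample size allows only $O(N)$ such levels. To go further we chain several blocks and hide all future blocks in one background cloud. The last point of a block tells the method where the next block lies.

\subsection{The hard dataset}

At least one step is always needed, since no predictor separates both one-point datasets $(x,1)$ and $(x,-1)$. If $T_\any<1000$, then $N\ge1000$ forces $T_\lin=T_\any$, and the theorem follows. So assume $T_\any\ge1000$. Define
\[
K:=\lfloor T_\any/1000\rfloor,\qquad
J:=\begin{cases}1&\text{for arbitrary predictors},\\ \lfloor T_\lin/T_\any\rfloor&\text{for linear predictors},\end{cases}
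\]
and set
\[
T:=JK,\qquad a:=18\gamma\sqrt{J^3K},\qquad Q:=\lfloor n^{1/(8K)}\rfloor.
\]
It suffices to show that $T-1$ steps are not enough.

Since $T\le T_\lin/1000$ and $aK=18\gamma T^{3/2}$, we have
\begin{equation}\label{eq:par}
T\le B,\qquad K\le N/1000,\qquad aK\le\sqrt N/1000,\qquad \ln Q\ge\frac{\ln n}{16K}.
\end{equation}
Moreover $a\le1$. Indeed, if $J=1$ then $a\le18/\sqrt{1000}$. If $J\ge2$, then $T_\any=N$ and $K\ge N/2000$, so $a\le2/\sqrt N$.

We now construct $n$ random vectors $z\in\R\times\R^{d-1}$. Each gets an independent uniform label $y$ and becomes the example $(x,y)=(yz/3,\,y)$. Let $\nu:=\mathcal N(0,I_{d-1}/(d-1))$. Put $\alpha_1:=-(J-1)/J$, $\alpha_j:=1/J$ for $j\ge2$, and $u_0:=0$.

\begin{itemize}
\item \emph{Levels.} For each block $j=1,\dots,J$ and each $k=1,\dots,K$, draw a direction $e_{j,k}\sim\nu$. Level $(j,k)$ consists of $Q^{K-k}$ points
\[
z=(\alpha_j,\;-u_{j-1}+ae_{j,k}+g),
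\]
each with its own independent $g\sim\nu$.
\item \emph{Links.} Level $(j,K)$ is a single point, the \emph{link} of block $j$. Using its noise vector $g$, define $u_j:=ae_{j,K}+g$. The link thus equals $(\alpha_j,\,u_j-u_{j-1})$.
\item \emph{Background.} All remaining points are independent copies of $\big(1/J,\,\sqrt{2(1+a^2)}\,g\big)$ with $g\sim\nu$.
\end{itemize}

Number the levels $1,\dots,T$ in lexicographic order. Together they contain at most $TQ^K\le n^{1/4}$ points. The $J$ links sum to $(0,u_J)$.

\begin{lemma}[Margin]\label{lem:margin}
The dataset satisfies Assumption~\ref{as:data} with probability at least $0.99$.
\end{lemma}

The proof is deferred to Appendix~\ref{app:margin}.

\subsection{A large cloud hides a smaller one}

A query may concentrate on a region of probability $1/n$, where two nearby Gaussians have very different densities. The next lemma shows how large a ratio of sizes overcomes this, for every query.

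\begin{lemma}[Hiding lemma]\label{lem:hide}
Let $0<a\le1$, $0<\delta\le1/4$ and $\lambda:=\ln(1/\delta)$. Let $M,M'$ be positive integers with
\begin{equation}\label{eq:ratio}
\ln(M/M')\ge7\lambda+4a\sqrt{\lambda\ln M}.
\end{equation}
Let $e,e',g_i,g_i'$ be standard Gaussian vectors and $y_i,y_i'$ uniform signs, all independent. For a Borel function $\omega$ with values in $[0,\infty)$, put
\[
Z:=\sum_{i\le M}\omega(ae+g_i,\,y_i),\qquad Z':=\sum_{i\le M'}\omega(ae'+g'_i,\,y'_i).
\]
Then $\Pr(Z'>\delta Z)\le4\delta$.
\end{lemma}

\begin{proof}
We may assume that $\omega$ is not zero almost everywhere. Let $h_\theta:=\min\{1,\omega/\theta\}$ for $\theta>0$ and $h_0:=\mathbf 1\{\omega>0\}$. Define
\[
H_\theta(\mu):=\E_{g,y}\,h_\theta(\mu+g,y)\in(0,1],\qquad \Psi_\theta(\mu):=\sqrt{2-2\ln H_\theta(\mu)}.
\]

\emph{$\Psi_\theta$ is $1$-Lipschitz.} This is a standard gradient estimate for the heat semigroup \citep{bgl}, and we include its proof. The vector $v:=\nabla\ln H_\theta(\mu)$ is the mean of $g$ under the law reweighted by $h_\theta(\mu+g,y)/H_\theta(\mu)$. Jensen's inequality under that law and $h_\theta\le1$ give
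\[
\exp(\|v\|^2)\le\frac{\E\exp\ip{v}{g}}{H_\theta(\mu)}=\frac{\exp(\|v\|^2/2)}{H_\theta(\mu)}.
\]
Hence $\|v\|\le\Psi_\theta(\mu)$, and $\|\nabla\Psi_\theta\|=\|v\|/\Psi_\theta\le1$.

Let $s(\theta):=\E\,\Psi_\theta(ae)$ and $b:=a\sqrt{2\lambda}$. An $a$-Lipschitz function of a standard Gaussian vector exceeds its mean by $b$ with probability at most $\exp(-b^2/(2a^2))=\delta$ \citep[Theorem 5.6]{blm}. The same holds for the lower tail.

\emph{Choice of the threshold.} By monotone convergence, $s$ is continuous and nondecreasing on $[0,\infty)$ and tends to infinity. Let $q:=\sqrt{2+2\ln(M'/\delta)}$. Fix the least $\theta\ge0$ with $s(\theta)\ge q+b$.

\emph{The small cloud.} With probability at least $1-\delta$ we have $\Psi_\theta(ae')\ge q$, that is, $M'H_\theta(ae')\le\delta$. In that case Markov's inequality shows that $\sum_i h_\theta(ae'+g_i',y_i')<1$, except with probability $\delta$. This implies $Z'\le\theta$. If $\theta=0$, we are done.

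\emph{The large cloud.} If $\theta>0$, then $s(\theta)=q+b$. With probability at least $1-\delta$ we have $\Psi_\theta(ae)\le q+2b$, and so
\[
MH_\theta(ae)\ge\delta\,\frac{M}{M'}\exp(-2b^2-2bq).
\]
Here $2b^2\le4\lambda$. Since $M\ge M'\delta^{-7}$, we have $q^2\le2\ln M$, and thus $2bq\le4a\sqrt{\lambda\ln M}$. By \eqref{eq:ratio}, $MH_\theta(ae)\ge\delta^{-2}\ge4/\delta$.

Given $e$, the sum $\sum_i h_\theta(ae+g_i,y_i)$ has mean $MH_\theta(ae)$ and variance at most its mean. By Chebyshev's inequality it is at least $2/\delta$, except with probability $\delta$. In that case $Z\ge2\theta/\delta$, and so $Z'\le\theta\le\delta Z$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Consider a method with $T-1$ steps, and fix its random bits. We may assume it is defined on every sequence of answers. For a query $\omega$, let $Z_0$ be its sum over the background and $Z_s$ its sum over level $s$.

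\paragraph{Step 1: an ideal run.}
For each query, let $i$ index a background example that maximizes $\omega$. Set
\[
\ell:=\Big\lfloor\frac{2BZ_0}{\omega(x_i,y_i)}\Big\rfloor,\qquad \widetilde Z_0:=\frac{\ell\,\omega(x_i,y_i)}{2B},
\]
with $\ell:=0$ if $Z_0=0$. Then
\begin{equation}\label{eq:e0}
0\le Z_0-\widetilde Z_0\le Z_0/(2B).
\end{equation}
Call $(i,\ell)$ the \emph{record} of the query. Since $\ell\le2Bn$, there are at most $n^3$ possible records.

In the \emph{ideal run}, every query of step $t$ receives the answer
\[
\frac1n\big(\widetilde Z_0+Z_1+\dots+Z_t\big).
\]
Let $\mathcal F_t$ be generated by the background and by the directions, points and labels of levels $1,\dots,t$. The queries of step $t$ are $\mathcal F_{t-1}$-measurable, and the output is $\mathcal F_{T-1}$-measurable. Steps 2 and 3 show that, with high probability, all ideal answers are allowed by Definition~\ref{def:batch}.

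\paragraph{Step 2: later levels of the current block.}
Let level $t$ be $(j,k)$. Fix a query of step $t$ and a level $s=(j,k')$ with $k'>k$. Given $\mathcal F_{t-1}$, the query and the common shift $(\alpha_j,-u_{j-1})$ are fixed, and the rest of both levels is fresh. After translating and rescaling, we are in the setting of Lemma~\ref{lem:hide}, with $M/M'\ge Q$ and $M\le n$.

Take $\delta=B^{-4}$. By \eqref{eq:par}, the right side of \eqref{eq:ratio} is at most
\[
28\ln B+8a\sqrt{\ln B\,\ln n}=\Big(\frac{28K}{N}+\frac{8aK}{\sqrt N}\Big)\frac{\ln n}{K}\le\frac{\ln n}{16K}\le\ln Q.
\]
So $Z_s\le B^{-4}Z_t$, except with probability $4B^{-4}$. There are at most $B^3$ choices of step, query and $s$. Hence, with probability at least $1-4/B$, every query of every step $t$ satisfies
\begin{equation}\label{eq:e1}
\sum_{s>t\text{ in the block of }t}Z_s\le Z_t/B.
\end{equation}

\paragraph{Step 3: later blocks.}
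The queries depend on the background. We handle this dependence by sample compression \citep{lw}.

Let $P$ be the law of a background example and let $p:=n^{-1/2}$. For a query $\omega$, define $\theta(\omega):=\inf\{\theta\ge0:P(\omega>\theta)\le p\}$. Then
\[
P(\omega>\theta(\omega))\le p\le P(\omega\ge\theta(\omega)).
\]

Condition on all the levels. Fix the position of a query in the run, and fix a list of records for the queries of earlier steps. If we simulate the method with these records, the resulting query $\omega$ depends only on the at most $B^2$ background examples named in the list. At least $n/2$ other background examples are independent of it. By the Chernoff bound, at least $\sqrt n/4$ of them have $\omega\ge\theta(\omega)$, except with probability $\exp(-\sqrt n/16)$.

Take a union bound over positions and lists. Except with probability $B^2n^{3B^2}\exp(-\sqrt n/16)$, every query of the ideal run satisfies
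\begin{equation}\label{eq:bg}
Z_0\ge\theta(\omega)\sqrt n/4.
\end{equation}

Now let level $t$ lie in block $j$, and consider a point in a block $j'>j$. It has the form $(1/J,\,-u_{j'-1}+ae_{j',k}+g)$. The vector $u_{j'-1}$ first appears in level $(j'-1,K)$, whose number is at least $t$. So, given $\mathcal F_{t-1}$, this example has law exactly $P$.

There are at most $n^{1/4}$ such examples and at most $B^2$ queries. Except with probability $B^2n^{-1/4}$, every query therefore has $\omega\le\theta(\omega)$ on all examples in its later blocks. Together with \eqref{eq:bg}, this gives
\begin{equation}\label{eq:e2}
\sum_{s\text{ in later blocks}}Z_s\le n^{1/4}\theta(\omega)\le4n^{-1/4}Z_0\le Z_0/(2B).
\end{equation}

\paragraph{Step 4: the output fails.}
By \eqref{eq:e0}, \eqref{eq:e1} and \eqref{eq:e2}, each ideal answer has relative error at most $1/B$. Under Assumption~\ref{as:par}, the exceptional probabilities in Steps 2 and 3 total less than $0.01$. Let the actual oracle return the ideal answer whenever it is allowed, and the exact average otherwise. The actual run then equals the ideal run with probability at least $0.99$.

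The output of the ideal run is independent of $u_J$ and of the label of the last link. We consider the two cases.
\begin{itemize}
\item \emph{Linear predictors.} A separator $w$ has positive inner product with every link, and hence with their sum $(0,u_J)$. Since $u_J$ is symmetric, this has probability at most $1/2$.
\item \emph{Arbitrary predictors.} Here $J=1$, and the last example is $(y(0,u_1)/3,\,y)$. Since $u_1$ is symmetric, its feature vector is independent of its label. It is classified correctly with probability at most $1/2$.
\end{itemize}

Averaging over its random bits, the method succeeds with probability at most $0.51$. By Lemma~\ref{lem:margin}, a method that succeeds with probability $2/3$ on every valid dataset would succeed with probability at least $0.66$. So at least $T=JK$ steps are needed. Finally, $K\ge T_\any/2000$, and $J\ge T_\lin/(2T_\any)$ in the linear case.
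\end{proof}

\section{Extensions}

\subsection{Reaching a prescribed risk}

\begin{corollary}\label{cor:risk}
Under Assumption~\ref{as:par}, let $0<\eps\le B^{-C}/2$. For the exponential or the logistic loss, the minimax number of batch steps needed to find a linear predictor with risk at most $\eps$ is
\[
\Theta\bigg(\min\bigg\{\Big(\frac{\ln\min\{n,1/\eps\}}{\gamma^2\ln B}\Big)^{1/3},\ \frac1{\gamma^2}\bigg\}\bigg).
\]
\end{corollary}

\begin{proof}
Let $n_0:=\min\{n,\lfloor1/(2\eps)\rfloor\}$. On a dataset of $n_0$ points, a risk of at most $\eps<\ln(2)/n_0$ implies separation. Theorem~\ref{thm:lower} with $n_0$ in place of $n$ gives the lower bound.

For the upper bound, the exponential loss dominates the logistic loss. If $\eps\ge2n^{-2}$, apply Theorem~\ref{thm:lin} with $\eps/2$. Otherwise apply it with $n^{-2}$. The output then has $y_i\ip{x_i}{w}\ge\ln(n/2)\ge1$ for all $i$, and we multiply it by $\ln(1/\eps)$.
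\end{proof}

\subsection{Gradient descent in finite precision}

To compare \eqref{eq:gd} with Theorem~\ref{thm:main}, we check that it tolerates rounding. The argument is the Perceptron analysis of \citet{novikoff}.

Write $z=yx$. Query $\exp(-\ip{z}{w})$ and, for each coordinate $l$, the function $(1+z^{(l)})\exp(-\ip{z}{w})$. All these queries are set to zero for $\|x\|>1$. The exact ratios lie in $[0,2]$, so the ratios of the answers give
\begin{equation}\label{eq:grad}
\text{every coordinate of }\nabla\Loss(w)/\Loss(w)\text{ to within }5/B,\text{ from }d+1\text{ queries}.
\end{equation}

\begin{proposition}\label{prop:gd}
Under Assumptions~\ref{as:data} and~\ref{as:par}, run \eqref{eq:gd} from $w_0=0$ with $\eta\ge\ln n$, using \eqref{eq:grad}. Then $w_t$ separates the data for some $t\le16/\gamma^2$.
\end{proposition}

\begin{proof}
The exact update direction is $\bar z_t=\sum_i\pi_iz_i$, where $\pi_i\propto\exp(-\ip{z_i}{w_t})$ sum to one. The computed direction is within $\kappa:=5\sqrt d/B$ of it. If $w_t$ does not separate the data, then
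\[
\ip{w_t}{\bar z_t}=-\sum_i\pi_i\ln\pi_i-\ln\sum_i\exp(-\ip{z_i}{w_t})\le\ln n.
\]
Since $\|w_t\|\le2\eta t$, for $t\le d$ this gives
\[
\|w_{t+1}\|^2\le\|w_t\|^2+2\eta\ln n+4\eta^2t\kappa+\eta^2(1+\kappa)^2\le\|w_t\|^2+4\eta^2.
\]
Also $\ip{w_t}{w^*}\ge t\eta\gamma/2$. If $w_0,\dots,w_{t-1}$ all fail and $t\le d$, then $t\eta\gamma/2\le2\eta\sqrt t$. This is false for $t=\lfloor16/\gamma^2\rfloor+1$.
\end{proof}

A separating iterate is recognized by querying the indicator of a mistake, since relative error preserves zero. So GD is minimax optimal among all batch methods when $N=\Omega(1/\gamma^4)$. When $\ln n\ge1/\gamma^2$ and $N=o(1/\gamma^4)$, it is suboptimal: it needs $\Omega(1/\gamma^2)$ steps \citep[Theorem 3.2]{zhang}, while $S_\lin=o(1/\gamma^2)$.

\section{Conclusion}

We have found the minimax number of finite-precision batch steps for fitting separable data, up to numerical constants, for both linear and arbitrary predictors. The $1/\gamma^2$ burn-in is a property of the data exactly when $\ln n/\ln B=\Omega(1/\gamma^4)$. Nonlinear predictors shorten training exactly when $\ln n/\ln B=o(1/\gamma)$.

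Our upper bounds use a large polynomial number of averages per step, and we have not tried to make them practical. We leave open the smallest budget at which these rates can be attained, and the rates in dimensions below $\ln(n)/\gamma^2$.

\appendix

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

\begin{proof}
\emph{Queries.} Choose at most $4/r$ centers on the segment so that every point of $\K$ is within $2r$ of a center. Since $N_\eps\le2N$, Assumption~\ref{as:par} gives $4/r\le d$. Let $m:=\lceil\sqrt B\rceil$, and draw independent $\zeta_1,\dots,\zeta_m\sim\mathcal N(0,I_d)$.

We have $\nabla\phi(w)=\nabla\Loss(\beta w)/\Loss(\beta w)$. By \eqref{eq:grad}, one step gives $\nabla\phi(c+\sigma\zeta_k)$ for every center $c$ and every $k$, to within $5/B$ in each coordinate. This takes at most $dm(d+1)\le B$ queries.

\emph{Removing the oracle's errors.} After receiving the answers, replace each coordinate $s$ by $\lfloor ds+U\rfloor/d$, with a fresh uniform $U\in[0,1)$. The result differs from the same rounding of the exact coordinate with probability at most $5d/B$. So, except with probability $5d^3m/B\le10d^3/\sqrt B$, we hold the rounded \emph{exact} gradients.

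From now on we analyze the procedure on these rounded exact gradients, which we call $G_{c,k}$. They are independent across $k$. They satisfy $\|G_{c,k}\|\le2$ and $\E[G_{c,k}\mid\zeta_k]=\nabla\phi(c+\sigma\zeta_k)$.

\emph{Optimization without further queries.} Let $\Gamma:=2B^{1/8}$ and $\tau:=1/(\Gamma\sqrt m)$. Fix any $p_1\in\K$. Given $p_k$, let $c$ be a nearest center, put $\Delta:=(p_k-c)/\sigma$, and set
\[
\hat g_k:=\exp\big(\ip{\zeta_k}{\Delta}-\|\Delta\|^2/2\big)\,G_{c,k},\qquad p_{k+1}:=\Pi_\K(p_k-\tau\hat g_k),
\]
where $\Pi_\K$ is the projection onto $\K$. The exponential factor is the density ratio of $\mathcal N(\Delta,I_d)$ to $\mathcal N(0,I_d)$. Therefore, given the variables with index below $k$,
\[
\E\,\hat g_k=\nabla f(p_k),\qquad \E\|\hat g_k\|^2\le4\exp(\|\Delta\|^2)\le4\exp(4r^2/\sigma^2)=\Gamma^2.
\]
We output $w^+:=\frac1m\sum_{k\le m}p_k$ and $g:=\frac1m\sum_{k\le m}\hat g_k$.

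\emph{Analysis.} For $q\in\K$, telescoping $\|p_{k+1}-q\|^2\le\|p_k-\tau\hat g_k-q\|^2$ gives
\[
\frac1m\sum_k\ip{\hat g_k}{p_k-q}\le R:=\frac{18}{\tau m}+\frac{\tau}{2m}\sum_k\|\hat g_k\|^2 .
\]
Define
\[
A:=\frac1m\sum_k\big(\hat g_k-\nabla f(p_k)\big),\qquad A':=\frac1m\sum_k\ip{\hat g_k-\nabla f(p_k)}{p_k}.
\]
Both are averages of martingale differences, so $\E\|A\|\le\Gamma/\sqrt m$ and $\E|A'|\le3\Gamma/\sqrt m$. Hence $\mathcal E:=R+3\|A\|+|A'|$ satisfies $\E\,\mathcal E\le25\Gamma/\sqrt m\le50B^{-1/8}$.

For all $q\in\K$ and $\|q'\|\le3$, convexity gives
\begin{align*}
f(w^+)-f(q')&\le\frac1m\sum_k\ip{\nabla f(p_k)}{p_k-q'}\\
&\le\frac1m\sum_k\ip{\hat g_k}{p_k-q'}+3\|A\|+|A'|\;\le\;\ip{g}{q-q'}+\mathcal E.
\end{align*}
Also $\|g\|\le1+\|A\|$. By Markov's inequality, $\mathcal E\le\gamma/(8d)$ except with probability $400dB^{-1/8}/\gamma$. As $1/\gamma\le d$ and $B\ge d^{1000}$, the two failure probabilities total less than $1/(10d)$.
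\end{proof}

\section{Proof of Theorem~\ref{thm:any}}\label{app:any}

\begin{proof}
Let $\rho$ round each coordinate toward zero to a multiple of $\gamma/(2d)$. This map is odd and sends the unit ball into a finite grid inside it. Let $\mathcal Z$ be the set of distinct vectors $\rho(y_ix_i)$. Then $|\mathcal Z|\le n$, and $\ip{w^*}{z}\ge\gamma/2$ for $z\in\mathcal Z$. All queries below vanish for $\|x\|>1$.

\emph{Sampling from $\mathcal Z$.} Let $W$ be a known positive function on the grid. For each grid point $z$, draw an independent exponential time $\tau_z$ with rate $W(z)$. The point $z^*\in\mathcal Z$ with the smallest time has law proportional to $W$ on $\mathcal Z$.

Let $\Omega:=\sum_{z\in\mathcal Z}W(z)$, so that $\E\,\tau_{z^*}=1/\Omega$. Given $z^*$ and $\tau_{z^*}$, the wait until the next time in $\mathcal Z$ is exponential with rate at most $\Omega$. So all other times in $\mathcal Z$ exceed $(1+1/B)\tau_{z^*}$, except with probability $1/B$.

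On this event, consider $\omega(x,y):=\tau_{\rho(yx)}^{-2B\ln(nB)}$. The examples with $\rho(yx)\ne z^*$ contribute at most a $1/B$ fraction of its sum. Query $\omega$ and, for each coordinate $l$, the function $(1+\rho(yx)^{(l)})\,\omega$. The ratios of the answers give each coordinate of $z^*$ to within $7/B<\gamma/(4d)$, which determines it exactly.

One step can run $m:=\lceil\sqrt B\rceil$ independent copies of this procedure. Except with probability $m/B$, it recovers all $m$ samples.

\emph{Reweighting.} Let $b:=B^{1/4}$, $T:=\lceil9N\rceil\le d$ and $W_1\equiv1$. In step $t$, draw $m$ samples with weights $W_t$. Let $w_t$ be the vector of least norm with $\ip{w_t}{z}\ge1$ on all of them. Obtain $W_{t+1}$ by multiplying $W_t(z)$ by $b$ wherever $\ip{w_t}{z}\le0$.

Among $m+1$ samples, the least-norm solution is a nonnegative combination of at most $d$ samples with tight constraints, by the optimality conditions and Carath\'eodory's theorem. Deleting any other sample leaves the solution unchanged. By exchangeability, the expected fraction of the $W_t$-weight of $\mathcal Z$ that $w_t$ misclassifies is at most $d/(m+1)$. By Markov's inequality, this fraction is at most $1/b$, except with probability $dB^{-1/4}$.

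The total failure probability is at most $T(m/B+dB^{-1/4})<0.1$. If no failure occurs, the weight of $\mathcal Z$ at most doubles in each step, so it ends at most $2^Tn$. A point misclassified in at least $T/2$ steps would have weight at least $B^{T/8}>2^TB^{T/9}\ge2^Tn$, which is impossible. Hence
\[
F(x):=\sum_{t\le T}\operatorname{sign}\ip{w_t}{\rho(x)}
\]
separates the data.
\end{proof}

\section{Proof of Lemma~\ref{lem:margin}}\label{app:margin}

\begin{proof}
Let $w:=(J,w')$, where
\[
w':=J\sum_{j\le J}u_j+\frac{2J}{a}\sum_{j\le J}\sum_{k<K}e_{j,k}.
\]
The vectors in these sums are independent, with $\E\|u_j\|^2=1+a^2\le2$ and $\E\|e_{j,k}\|^2=1$. So
\[
\E\|w'\|^2\le R^2:=4J^3K/a^2,\qquad R=1/(9\gamma),\qquad J^2\le R^2/4.
\]

For each point $z$ of the construction,
\[
\E\ip{z}{w}=\begin{cases}
1&\text{in the background},\\
-(J-1)+2J&\text{in level }(1,k),\ k<K,\\
-(J-1)+J(1+a^2)&\text{for the link of block }1,\\
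1-J(1+a^2)+2J&\text{in level }(j,k),\ j\ge2,\ k<K,\\
1&\text{for the link of block }j\ge2.
\end{cases}
\]
Each value is at least $1$. Writing $z=(\alpha,z')$, we also have $|\alpha|\le1$ and $\E\|z'\|^2\le4$.

We use Bernstein's inequality in the following form \citep[Lemma 2.7.7 and Theorem 2.8.1]{vershynin}. If the coordinate pairs of $u,v\in\R^{d-1}$ are i.i.d., centered and jointly Gaussian, then for a numerical $c>0$ and all $0<s\le1$,
\[
\Pr\Big(|\ip uv-\E\ip uv|>s\sqrt{\E\|u\|^2\,\E\|v\|^2}\Big)\le2\exp(-c(d-1)s^2).
\]
Apply it with $s=\gamma$ to each pair $(z',w')$, and with $s=1$ to each pair $(z',z')$ and to $(w',w')$. Since $d\ge C\ln(n)/\gamma^2$, all $2n+1$ bounds hold with probability at least $0.99$. On this event, every point satisfies
\[
\ip zw\ge1-2\gamma R\ge\tfrac12,\qquad \|z\|\le3,\qquad \|w\|\le\tfrac32R=\frac1{6\gamma}.
\]
Since $yx=z/3$, we get $\|x\|\le1$ and $y\ip{x}{w}/\|w\|\ge\gamma$.
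\end{proof}

\end{document}
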